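# A Short Regret Proof for Transfer Learning with Neural UCB

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the regret guarantee of Transfer-NeuralUCB, a bandit algorithm that trains a wide network on a source task and keeps training it on a target task. We give a short proof of this guarantee for the same algorithm, confidence radii and failure probability. The main step is an energy inequality which shows that a gradient step maps a fixed ball around the ridge center into itself. One lemma then covers source training and every warm-started online update. All randomness is handled by one union bound, with no conditioning on the trained source network. Two hypotheses of the original theorem turn out to be unnecessary.

## 1 Introduction

A network fitted to one task is a natural starting point for a bandit problem on a related task. Anonymous (2026), cited below as [TNU], builds Transfer-NeuralUCB on this idea. The algorithm keeps one upper confidence bound from the source data and one from target feedback, and acts on their minimum. The main result of [TNU], Theorem 4.5, bounds the regret by the smaller of the two cumulative confidence widths.

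Warm starts complicate the analysis. A wide network is nearly linear only close to its initialization, yet the algorithm retrains it after every round, from the previous output and on a new objective. The original proof uses an induction for the source phase. For the online phase it uses a double induction and an auxiliary linear trajectory. Its bound on the iterates grows within each update, so each update must run long enough to undo that growth. This suggests a question: *does a single gradient step already keep the network where the analysis needs it?*

We show that it does. By one application of Cauchy–Schwarz, a ridge step pulls every sufficiently large ball into itself, with enough margin to absorb the nonlinearity of the network. The same ball works in every round, so warm starts need no separate argument. We also shorten the remaining steps, as listed after Theorem 4.5. The proof uses no lemma of [TNU]. It imports two published results that [TNU] also imports, stated in Appendix B. Neither concerns training or transfer.

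Appendix A discusses earlier work and the origin of each ingredient.

## 2 Problem Setting

### 2.1 Notation and learning phases

**Notation.** For a positive definite operator $A$, let $\|x\|_A^2=\langle x,Ax\rangle$. The norm of a matrix is its operator norm. All inputs lie in a fixed finite set $\mathcal U$ of unit vectors whose two halves are equal.

**Source phase.** The learner receives $\mathcal D_0=(Z_i,Y_i^0)_{i\le N}$, where $Y_i^0=r_{\rm src}(Z_i)+\xi_i$.

**Online phase.** In round $t\le T$ it picks $z_t$ from a nonempty set $\mathcal A_t\subseteq\mathcal U$ and sees $Y_t=r_{\rm tar}(z_t)+\eta_t$. Its regret is

$$R_T=\sum_{t\le T}\Big[\max_{z\in\mathcal A_t}r_{\rm tar}(z)-r_{\rm tar}(z_t)\Big].$$

The sets $\mathcal A_t$ are exogenous. They contain $Q=\sum_t|\mathcal A_t|$ occurrences of $M$ distinct points $\mathcal Z_*=\{\tilde z_1,\dots,\tilde z_M\}$, and $|\mathcal U|\le N+Q$.

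### 2.2 Network and training objective

Let $f(z;\theta)$ be the ReLU network of depth $L$ and width $m$ of Zhou et al. (2020). Their paired initialization $\theta_0$ is drawn independently of the source data, the candidate sets and the online noise. It satisfies $f(\cdot;\theta_0)=0$ on $\mathcal U$. Write $\phi_\theta(z)=m^{-1/2}\nabla_\theta f(z;\theta)$ and $\phi_0=\phi_{\theta_0}$.

The routine $\mathrm{TrainNN}(\lambda,\gamma,J,(z_i,y_i)_{i\le n},\bar\theta,\theta^{(0)})$ starts at $\theta^{(0)}$ and takes $J$ gradient steps of size $\gamma/m$ on

$$\frac12\sum_{i\le n}\big(f(z_i;\theta)-y_i\big)^2+\frac{m\lambda}{2}\|\theta-\bar\theta\|^2 .$$

## 3 Transfer-NeuralUCB

We recall the algorithm of [TNU].

**Source stage.** With $\Lambda=N\lambda_{\rm src}$, it computes

$$b=\mathrm{TrainNN}(\Lambda,\gamma_{\rm src}/N,J_{\rm src},\mathcal D_0,\theta_0,\theta_0),\qquad G_{\rm src}=\lambda_{\rm src}I+\frac1N\sum_{i\le N}\phi_b(Z_i)\phi_b(Z_i)^\top .$$

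Write $f_b=f(\cdot;b)$.

**Online stage.** Let $b_0=b$. After $n$ rounds the algorithm sets

$$b_n=\mathrm{TrainNN}(\lambda_{\rm on},\gamma_{\rm on},J_{\rm on},(z_s,Y_s)_{s\le n},b,b_{n-1}),\qquad V_n=\lambda_{\rm on}I+\sum_{s\le n}\psi_s\psi_s^\top,$$

where $\psi_s=\phi_{b_{s-1}}(z_s)$. The two confidence widths are

$$w^{\rm src}(z)=\rho_{\rm src}\|\phi_b(z)\|_{G_{\rm src}^{-1}}+\Delta_{\rm src},\qquad w_n^{\rm on}(z)=\beta_n\|\phi_{b_n}(z)\|_{V_n^{-1}}+e_{\rm on}.$$

With measurable tie-breaking, it plays

$$z_t\in\arg\max_{z\in\mathcal A_t}U_t(z),\qquad U_t=\min\{f_b+w^{\rm src},\ f(\cdot;b_{t-1})+w^{\rm on}_{t-1}\}.$$

## 4 Regret Analysis

### 4.1 Assumptions and main result

Let $k_{\rm ntk}$ be the neural tangent kernel (NTK) of the network, $\mathcal H$ its RKHS, and $k_z=k_{\rm ntk}(z,\cdot)$. Set

$$\Sigma=\lambda_{\rm src}I+\frac1N\sum_{i\le N}k_{Z_i}\otimes k_{Z_i},\qquad A_n=\lambda_{\rm on}I+\sum_{s\le n}\phi_b(z_s)\phi_b(z_s)^\top .$$

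Let $H_{\rm occ}$ be the NTK Gram matrix of the $Q$ occurrences, and define

$$\Gamma_T=\log\det(V_T/\lambda_{\rm on}),\qquad I_{\rm occ}=\log\det(I+H_{\rm occ}/\lambda_{\rm on}).$$

The three assumptions are those of [TNU].

**Assumption 4.1 (Kernel).** The NTK Gram matrix $H_*$ of $\mathcal Z_*$ satisfies $H_*\succeq\lambda_0I$ with $\lambda_0>0$, and $k_{\rm ntk}(z,z)\le\kappa^2$ on $\mathcal U$.

**Assumption 4.2 (Rewards).** Both rewards lie in $\mathcal H$, with $\|r_{\rm src}\|_{\mathcal H}\le B_{\rm src}$ and $\|r_{\rm tar}-r_{\rm src}\|_\Sigma\le\epsilon$.

**Assumption 4.3 (Noise).** Given the source inputs and the earlier source noises, $\xi_i$ is $\sigma_{\rm src}$-sub-Gaussian. Given $\theta_0$, $\mathcal D_0$, the candidate sets and the first $t-1$ rounds, $\eta_t$ is $\nu$-sub-Gaussian.

Fix $R>0$ and let $\mathcal B=\{\theta:\sqrt m\|\theta-\theta_0\|\le R\}$. By Theorem B.1, with probability at least $1-\delta_{\rm lazy}$, all $\theta,\theta'\in\mathcal B$ and $z,z'\in\mathcal U$ satisfy

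$$\begin{gathered}\|\phi_\theta(z)\|\le G,\qquad \|\phi_{\theta'}(z)-\phi_\theta(z)\|\le e_g,\qquad |\phi_0(z)^\top\phi_0(z')-k_{\rm ntk}(z,z')|\le\epsilon_{\rm ntk},\\ |f(z;\theta')-f(z;\theta)-\sqrt m\,\phi_\theta(z)^\top(\theta'-\theta)|\le e_f .\end{gathered}\tag{1}$$

Let $K=(k_{\rm ntk}(Z_i,Z_j))_{i,j}$ and $k(z)=(k_{\rm ntk}(Z_i,z))_i$. Let $K_0$ and $k_0(z)$ be their analogues for the kernel $\phi_0^\top\phi_0$. Let $\epsilon_K,\epsilon_k,\epsilon_d$ be any bounds, valid under (1), on

$$\|K_0-K\|,\qquad \|k_0(z)-k(z)\|,\qquad \big|\|\phi_0(z)\|^2-k_{\rm ntk}(z,z)\big|.$$

The default choices are $N\epsilon_{\rm ntk}$, $\sqrt N\epsilon_{\rm ntk}$ and $\epsilon_{\rm ntk}$.

**Definition 4.4 (The radii of [TNU]).** Put $\bar e=2Ge_g+e_g^2$, $\delta_{\rm ker}=\epsilon_{\rm ntk}+\bar e$ and $\bar a=M\delta_{\rm ker}/\lambda_0$. The source constants are

$$\begin{aligned}
B_0&=\kappa B_{\rm src}+\sigma_{\rm src}\sqrt{2\log(2N/\delta_y)},\\
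\alpha_N&=\sigma_{\rm src}N^{-1/2}\sqrt{\log\det(I+K/\Lambda)+2\log(1/\delta_{\rm src})}+\sqrt{\lambda_{\rm src}}B_{\rm src},\\
\omega_{\rm src}&=[e_g(GR+B_0)+Ge_f]/\lambda_{\rm src},\\
E_{\rm src}&=(1-\gamma_{\rm src}\lambda_{\rm src})^{J_{\rm src}}B_0/\sqrt{\lambda_{\rm src}}+\omega_{\rm src},\\
\zeta_\mu&=e_f+GE_{\rm src}+\sqrt NB_0\max_{z\in\mathcal U}\big[\epsilon_k/\Lambda+\epsilon_K\|k(z)\|/\Lambda^2\big],\\
D(z)&=\big[\epsilon_d+\epsilon_k(2\|k(z)\|+\epsilon_k)/\Lambda+\epsilon_K\|k(z)\|^2/\Lambda^2\big]/\lambda_{\rm src},\\
\rho_{\rm src}&=(\alpha_N+\epsilon)\sqrt{1+\bar e/\lambda_{\rm src}},\\
\Delta_{\rm src}&=(\alpha_N+\epsilon)\max_{z\in\mathcal U}\big[e_g/\sqrt{\lambda_{\rm src}}+\sqrt{D(z)}\big]+\zeta_\mu,\\
S_*&=(1-\bar a)^{-1/2}\big[(\alpha_N+\epsilon)/\sqrt{\lambda_{\rm src}}+\sqrt{M/\lambda_0}\,\zeta_\mu\big].
\end{aligned}$$

With $b_{\rm slack}>0$, $q_{\rm on}=1-\gamma_{\rm on}\lambda_{\rm on}$ and $c_V=T\bar e/\lambda_{\rm on}$, the online constants are

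$$\begin{aligned}
B_y&=GS_*+\nu\sqrt{2\log(2T/\delta_{y,\rm on})}+b_{\rm slack},\qquad B=B_y\sqrt{T/\lambda_{\rm on}},\\
D_n&=n[e_g(7GB+e_f+B_y)+Ge_f],\\
E_n&=q_{\rm on}^{J_{\rm on}}\big(4B+B_y\sqrt{n/\lambda_{\rm on}}\big)+D_n/\lambda_{\rm on},\\
a_n&=\nu\sqrt{\log\det(A_n/\lambda_{\rm on})+2\log(1/\delta_{\rm on})}+\sqrt{\lambda_{\rm on}}S_*,\\
\beta_n&=\sqrt{1+c_V}\,\big[a_n+\sqrt{\lambda_{\rm on}+nG^2}\,E_n\big],\qquad e_{\rm on}=e_gS_*+e_f .
\end{aligned}$$

Finally, $\bar\beta=\max_{n<T}\beta_n$ and $\delta_{\rm tot}=\delta_{\rm lazy}+\delta_y+\delta_{\rm src}+\delta_{y,\rm on}+\delta_{\rm on}$.

**Theorem 4.5 (Regret of Transfer-NeuralUCB).** *Suppose that Assumptions 4.1–4.3 and the hypotheses of Theorem B.1 hold, and that*

$$0<\gamma_{\rm src}\le\frac1{\lambda_{\rm src}+G^2},\qquad 0<\gamma_{\rm on}\le\frac1{\lambda_{\rm on}+TG^2},\qquad \lambda_{\rm on}\ge G^2,\tag{2}$$

$$\bar a<1,\qquad D_T/\lambda_{\rm on}\le B,\qquad R\ge B_0/\sqrt{\lambda_{\rm src}}+\omega_{\rm src}+2B.\tag{3}$$

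*Then, with probability at least $1-\delta_{\rm tot}$,*

$$R_T\le2\sum_{t\le T}\min\{w^{\rm on}_{t-1}(z_t),\,w^{\rm src}(z_t)\}\le2\min\Big\{\bar\beta\sqrt{2T\Gamma_T}+Te_{\rm on},\ \sum_{t\le T}w^{\rm src}(z_t)\Big\}.\tag{4}$$

*Suppose also that, for a constant $C_{\rm on}>0$,*

$$T\delta_{\rm ker}/\lambda_{\rm on}\le e^{1/T}-1,\qquad \sqrt{\lambda_{\rm on}+TG^2}\,E_T\le1,\qquad e_{\rm on}\le C_{\rm on}/\sqrt T.\tag{5}$$

*Then, on the same event,*

$$\bar\beta\sqrt{2T\Gamma_T}+Te_{\rm on}\le3\Big[\nu\sqrt{I_{\rm occ}+1+2\log(1/\delta_{\rm on})}+\sqrt{\lambda_{\rm on}}S_*+1\Big]\sqrt{T(I_{\rm occ}+1)}+C_{\rm on}\sqrt T.\tag{6}$$

*With $\tilde d^+=1+I_{\rm occ}/\log(1+Q\kappa^2/\lambda_{\rm on})$, this is $\widetilde O(\tilde d^+\sqrt T)$ whenever $\nu=O(1)$, $\log(1/\delta_{\rm on})=O(\log T)$ and $\lambda_{\rm on}S_*^2=O(\tilde d^+)$. Given (2), the polynomial width and the value of $J_{\rm on}$ in Appendix C ensure (3), (5) and the hypotheses of Theorem B.1.*

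Two comparisons with [TNU] are in order.

- **The statement contains the original.** Bounds (4) and (6) are (13)–(15) of [TNU]. Conditions (2) and the first two conditions of (3) are assumed there. Its radius condition (95) rearranges to $R\ge2B_0/\sqrt{\lambda_{\rm src}}+\omega_{\rm src}+7B$, which implies ours. Its conditions (109) and (111) imply (5). Its hypotheses $q_{\rm on}^{J_{\rm on}}\le1/8$ and $c_V<1$ are not used. In particular, (4) holds for any number of online gradient steps.

- **What is simpler.** We keep the ridge estimators that the radii refer to, and the final optimism argument. The other steps change as follows.

| Step | [TNU], Appendices E–H | This proof |
|---|---|---|
| Staying in $\mathcal B$ | Source induction; online double induction with an auxiliary trajectory | One invariant-ball lemma |
| Probability | Conditioning on the source phase; measurability of the residual representer | A union bound that does not involve the representer |
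| Network versus NTK | Separate estimates for mean and width | One inequality, (13) |
| Residual representer | Gram inversion and minimum-norm interpolation | A bounded linear functional |
| Information gain | Weyl's inequality and a Schur complement | Monotonicity of the determinant |

### 4.2 Proof, part I: an invariant ball for training

Consider any call of TrainNN, and write its iterates as $\bar\theta+v_j/\sqrt m$. Let $X$ have columns $x_i=\phi_{\bar\theta}(z_i)$, and let $\tilde y_i=y_i-f(z_i;\bar\theta)$. The corresponding ridge solution is $\bar v=(\lambda I+XX^\top)^{-1}X\tilde y$.

**Lemma 4.6 (Invariant ball).** *Assume (1), $0<\gamma\le(\lambda+nG^2)^{-1}$ and $\max_i|\tilde y_i|\le\bar y$. Put $r_0=\bar y\sqrt{n/\lambda}$. Let $r$ and $\omega$ satisfy*

$$\omega\ge\frac n\lambda\big[e_g(Gr+\bar y)+Ge_f\big],\qquad r_0+\omega\le r\le R-\sqrt m\|\bar\theta-\theta_0\|.$$

*If $\|v_0\|\le r$, then for every $j$,*

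$$\|v_j\|\le r,\qquad \|v_j-\bar v\|\le(1-\gamma\lambda)^j(\|v_0\|+r_0)+\omega .$$

*Proof.* Let $q=1-\gamma\lambda$ and $P=qI-\gamma XX^\top$, so that $0\preceq P\preceq qI$. The linear ridge step $\Psi(v)=Pv+\gamma X\tilde y$ is a $q$-contraction with fixed point $\bar v$. For a unit vector $w$, Cauchy–Schwarz gives

$$w^\top\Psi(v)\le\big(w^\top Pw+\gamma\|X^\top w\|^2\big)^{1/2}\big(v^\top Pv+\gamma\|\tilde y\|^2\big)^{1/2}.$$

The first factor is exactly $\sqrt q$, and $\gamma\|\tilde y\|^2\le(1-q)r_0^2$. Hence, for any $s\ge\max\{\|v\|,r_0\}$,

$$\|\Psi(v)\|\le\sqrt{q^2s^2+q(1-q)r_0^2}\le qs+(1-q)r_0.\tag{7}$$

Taking $s=r_0$ shows that $\Psi$ preserves the ball of radius $r_0$. Its fixed point therefore satisfies $\|\bar v\|\le r_0$.

Now suppose $\|v_j\|\le r$, so that $\theta=\bar\theta+v_j/\sqrt m$ lies in $\mathcal B$. The network step is

$$v_{j+1}=qv_j-\gamma\sum_{i\le n}\phi_\theta(z_i)\,(x_i^\top v_j-\tilde y_i+\tau_i),\qquad |\tau_i|\le e_f .$$

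Deleting $\tau_i$ changes a summand by at most $Ge_f$. Replacing $\phi_\theta(z_i)$ by $x_i$ then changes it by at most $e_g(Gr+\bar y)$. Thus $\|v_{j+1}-\Psi(v_j)\|\le(1-q)\omega$. By (7) and contraction,

$$\|v_{j+1}\|\le qr+(1-q)(r_0+\omega)\le r,\qquad \|v_{j+1}-\bar v\|\le q\|v_j-\bar v\|+(1-q)\omega .$$

Iterating gives both claims. ∎

### 4.3 Proof, part II: what the source network leaves to learn

**The event.** Let $\mathcal E$ be the event on which (1) and the following four bounds hold:

$$\begin{gathered}\max_i|\xi_i|\le\sigma_{\rm src}\sqrt{2\log(2N/\delta_y)},\qquad \max_t|\eta_t|\le\nu\sqrt{2\log(2T/\delta_{y,\rm on})},\\
\Big\|\sum_{i\le N}\xi_ik_{Z_i}\Big\|^2_{(N\Sigma)^{-1}}\le\sigma_{\rm src}^2\big[\log\det(I+K/\Lambda)+2\log(1/\delta_{\rm src})\big],\\
\Big\|\sum_{s\le n}\eta_s\phi_b(z_s)\Big\|^2_{A_n^{-1}}\le\nu^2\big[\log\det(A_n/\lambda_{\rm on})+2\log(1/\delta_{\rm on})\big]\quad\text{for all }n\le T.\end{gathered}\tag{8}$$

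The first two are sub-Gaussian tail bounds. The third is Theorem B.2 in the finite-dimensional span of $\{k_z:z\in\mathcal U\}$. The fourth is Theorem B.2 again, since $\phi_b(z_s)$ is determined before $\eta_s$ is drawn. So $\Pr(\mathcal E)\ge1-\delta_{\rm tot}$. The rest of the proof is deterministic, and assumes $\mathcal E$, (2) and (3).

**Two elementary facts.** Let $A=\lambda I+\sum_ix_i\otimes x_i$ on a Hilbert space, and let $\bar w$ be the ridge solution for labels $\langle x_i,w\rangle+\varepsilon_i$. Then $A(\bar w-w)=\sum_i\varepsilon_ix_i-\lambda w$, so

$$\|\bar w-w\|_A\le\Big\|\sum_i\varepsilon_ix_i\Big\|_{A^{-1}}+\sqrt\lambda\,\|w\|.\tag{9}$$

Next, by (1), changing the parameter in one factor of a product of two features costs at most $Ge_g$. So for $\theta,\theta'\in\mathcal B$,

$$\phi_{\theta'}(z)\phi_{\theta'}(z)^\top\preceq\phi_\theta(z)\phi_\theta(z)^\top+\bar eI,\qquad |\phi_\theta(z)^\top\phi_{\theta'}(z')-k_{\rm ntk}(z,z')|\le\delta_{\rm ker}.\tag{10}$$

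**Lemma 4.7 (The residual).** *We have $\sqrt m\|b-\theta_0\|\le R-2B$, and $|r_{\rm tar}-f_b|\le w^{\rm src}$ on $\mathcal U$. Moreover, some $u_*$ with $\|u_*\|\le S_*$ satisfies $r_{\rm tar}-f_b=\phi_b^\top u_*$ on $\mathcal Z_*$.*

*Proof.* By (8), $|Y_i^0|\le B_0$. Apply Lemma 4.6 to the source call, with $\bar y=B_0$, $\omega=\omega_{\rm src}$ and $r=B_0/\sqrt{\lambda_{\rm src}}+\omega_{\rm src}$. By (3), $r\le R-2B$, which gives the first claim.

Let $W=(K+\Lambda I)^{-1}$ and $W_0=(K_0+\Lambda I)^{-1}$. In kernel form the ridge prediction is $\phi_0(z)^\top\bar v=k_0(z)^\top W_0Y^0$. So the lemma and (1) give

$$|f_b(z)-k_0(z)^\top W_0Y^0|\le e_f+GE_{\rm src}.\tag{11}$$

Let $G_0$ be $G_{\rm src}$ with $\phi_0$ in place of $\phi_b$. Abbreviate $k=k(z)$ and $k_0=k_0(z)$. The Woodbury identity gives

$$\lambda_{\rm src}\|k_z\|^2_{\Sigma^{-1}}=k_{\rm ntk}(z,z)-k^\top Wk,\qquad \lambda_{\rm src}\|\phi_0(z)\|^2_{G_0^{-1}}=\|\phi_0(z)\|^2-k_0^\top W_0k_0.\tag{12}$$

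We have $\|W\|,\|W_0\|\le1/\Lambda$ and $W_0-W=W_0(K-K_0)W$. Changing one factor at a time shows that all $y,y_0\in\mathbb R^N$ satisfy

$$|k_0^\top W_0y_0-k^\top Wy|\le\frac{\epsilon_k\|y_0\|+\|k\|\|y_0-y\|}{\Lambda}+\frac{\epsilon_K\|k\|\|y\|}{\Lambda^2}.\tag{13}$$

Let $\hat r=k(\cdot)^\top WY^0$ be the NTK ridge estimator, and put $h=r_{\rm tar}-\hat r\in\mathcal H$. By (8) and (9) with $A=N\Sigma$, we have $\|\hat r-r_{\rm src}\|_\Sigma\le\alpha_N$. Using Assumption 4.2, and then (11) and (13) with $y=y_0=Y^0$, we obtain

$$\|h\|_\Sigma\le\alpha_N+\epsilon,\qquad |r_{\rm tar}-f_b-h|\le\zeta_\mu\ \text{ on }\mathcal U.\tag{14}$$

The two remaining claims follow by evaluating (14) at a point and on a linear combination of points.

*At a point.* By (12) and (13) with $(y,y_0)=(k,k_0)$, we have $\|k_z\|^2_{\Sigma^{-1}}\le\|\phi_0(z)\|^2_{G_0^{-1}}+D(z)$. By (10), $G_{\rm src}\preceq(1+\bar e/\lambda_{\rm src})G_0$. Since $\|\phi_0(z)-\phi_b(z)\|\le e_g$,

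$$\|k_z\|_{\Sigma^{-1}}\le\sqrt{1+\bar e/\lambda_{\rm src}}\,\|\phi_b(z)\|_{G_{\rm src}^{-1}}+e_g/\sqrt{\lambda_{\rm src}}+\sqrt{D(z)}.$$

Now $|h(z)|\le\|h\|_\Sigma\|k_z\|_{\Sigma^{-1}}$ and (14) give $|r_{\rm tar}(z)-f_b(z)|\le w^{\rm src}(z)$.

*On a linear combination.* For $c\in\mathbb R^M$ we have $\|c\|_1^2\le(M/\lambda_0)\|c\|_{H_*}^2$. So (10) gives

$$\Big\|\sum_ic_i\phi_b(\tilde z_i)\Big\|^2\ge\|c\|_{H_*}^2-\delta_{\rm ker}\|c\|_1^2\ge(1-\bar a)\|c\|_{H_*}^2.$$

Also $\|\sum_ic_ik_{\tilde z_i}\|_{\mathcal H}=\|c\|_{H_*}$ and $\|h\|_{\mathcal H}\le\|h\|_\Sigma/\sqrt{\lambda_{\rm src}}$. Hence (14) yields

$$\Big|\sum_ic_i(r_{\rm tar}-f_b)(\tilde z_i)\Big|\le\|h\|_{\mathcal H}\|c\|_{H_*}+\zeta_\mu\|c\|_1\le S_*\Big\|\sum_ic_i\phi_b(\tilde z_i)\Big\|.$$

Thus $\phi_b(\tilde z_i)\mapsto(r_{\rm tar}-f_b)(\tilde z_i)$ defines a linear functional of norm at most $S_*$ on the span of these features. Let $u_*$ be the vector that represents it. ∎

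### 4.4 Proof, part III: from the residual to regret

**Lemma 4.8 (Online confidence).** *For $0\le n<T$, we have $b_n\in\mathcal B$ and $|r_{\rm tar}-f(\cdot;b_n)|\le w_n^{\rm on}$ on $\mathcal Z_*$.*

*Proof.* The residual labels are $Y_s-f_b(z_s)=\phi_b(z_s)^\top u_*+\eta_s$, and by (8) they are at most $B_y$ in absolute value. Let $\bar u_n$ be the ridge solution for the first $n$ of them, and let $u_n=\sqrt m(b_n-b)$.

By (2), (3) and Lemma 4.7, the $n$th online call meets the conditions of Lemma 4.6 with $\bar y=B_y$, $\omega=D_n/\lambda_{\rm on}$ and $r=2B$. The ball is the same for every call and $u_0=0$, so no iterate leaves it. Hence $b_n\in\mathcal B$ and $\|u_n-\bar u_n\|\le E_n$. (For $n=0$ both vectors vanish.)

By (8) and (9), $\|\bar u_n-u_*\|_{A_n}\le a_n$. By (10), $V_n\preceq(1+c_V)A_n$. Since $\|A_n\|\le\lambda_{\rm on}+nG^2$, the triangle inequality gives $\|u_n-u_*\|_{V_n}\le\beta_n$.

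Finally, expand $f_b(z)$ around $b_n$ using (1). For some $|\tau|\le e_f$,

$$r_{\rm tar}(z)-f(z;b_n)=\phi_{b_n}(z)^\top(u_*-u_n)+\big(\phi_b(z)-\phi_{b_n}(z)\big)^\top u_*+\tau .$$

The three terms are bounded in absolute value by $\beta_n\|\phi_{b_n}(z)\|_{V_n^{-1}}$, $e_gS_*$ and $e_f$. ∎

**Proof of Theorem 4.5.** Lemmas 4.7 and 4.8 show that on $\mathcal A_t$,

$$r_{\rm tar}\le U_t\le r_{\rm tar}+2\min\{w^{\rm on}_{t-1},w^{\rm src}\}.$$

Since $z_t$ maximizes $U_t$, the first inequality of (4) follows.

Put $p_t=\|\psi_t\|^2_{V_{t-1}^{-1}}$. Then $p_t\le G^2/\lambda_{\rm on}\le1$ and $\det V_t=(1+p_t)\det V_{t-1}$, so

$$\sum_tp_t\le2\sum_t\log(1+p_t)=2\Gamma_T.$$

Cauchy–Schwarz gives $\sum_t\sqrt{p_t}\le\sqrt{2T\Gamma_T}$, which proves the second inequality of (4).

Now assume (5). Let $K'$ be the Gram matrix of either $(\phi_b(z_s))_{s\le n}$ or $(\psi_s)_{s\le n}$, and let $H_n$ be the NTK Gram matrix of $z_1,\dots,z_n$. By (10), $K'\preceq H_n+T\delta_{\rm ker}I$. Hence $I+K'/\lambda_{\rm on}\preceq e^{1/T}(I+H_n/\lambda_{\rm on})$. Taking determinants and using $\det(I+X^\top X)=\det(I+XX^\top)$, we get

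$$\log\det(I+K'/\lambda_{\rm on})\le1+\log\det\Big(I+\lambda_{\rm on}^{-1}\sum_{s\le n}k_{z_s}\otimes k_{z_s}\Big)\le1+I_{\rm occ}.$$

The last step extends the sum to all $Q$ occurrences. So $\Gamma_T$ and every $\log\det(A_n/\lambda_{\rm on})$ are at most $I_{\rm occ}+1$.

Since $E_n\le E_T$, condition (5) also gives $\sqrt{\lambda_{\rm on}+nG^2}\,E_n\le1$ and $1+c_V\le e$. Substituting into $\beta_n$ and using $\sqrt{2e}<3$ proves (6). The $\widetilde O$ form follows from $I_{\rm occ}\le\tilde d^+\log(1+Q\kappa^2/\lambda_{\rm on})$. Appendix C checks the sufficient width. ∎

## 5 Conclusion

The regret theorem for Transfer-NeuralUCB follows from one fact about training: a regularized gradient step preserves a ball around the ridge center. Applied at $\theta_0$, this controls the source network. Applied at $b$, it controls all online updates together. The dependence of $b$ on the source rewards needs no probabilistic argument beyond predictability of the features.

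We kept the original radii so that the proof covers the original algorithm. The theorem therefore keeps its limitations: it needs a very wide network and a known mismatch bound $\epsilon$.

## AI Disclosure

This paper was written by an AI system. Its proofs have not been checked with a proof assistant.

## A Related Work

**Transfer with biased data.** The algorithm, the radii and the theorem are due to [TNU], whose proof is the only earlier one we know. From it we retain the comparison with NTK ridge regression, the resolvent algebra condensed in (13), the covariance comparison in (10), and the three-term expansion in Lemma 4.8. Taking the minimum of an offline-informed and an online bound goes back to Cheung & Lyu (2024). Han et al. (2026) use a directional mismatch bound for linear bandits.

**Neural contextual bandits.** The ridge bound (9) and the optimism and potential arguments are standard (Abbasi-Yadkori et al., 2011). Zhou et al. (2020) and Kassraie & Krause (2022) analyze neural UCB methods through linear or kernel regression. Both restart training from the initialization in every round, so accumulation across warm starts does not arise.

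**Regularized training.** Hu et al. (2020) relate regularization toward the initialization to kernel ridge regression. Calvo-Ordoñez et al. (2026) show that such training stays near the initialization for activations with Lipschitz derivative, through decay of the gradient norm. Inequality (7) is a batch, regularized relative of the energy bounds for the LMS filter (Hassibi et al., 1996; Sayed et al., 2003), and we do not claim this kind of inequality as new. The construction of $u_*$ is the classical Riesz–Helly criterion for moment problems. Our contribution is to use one invariant ball across all warm-started updates, and to shorten the proof around it.

## B Imported Results

**Theorem B.1 (Wide networks near initialization; Zhou et al., 2020, Lemmas B.1 and B.4–B.6).** *There are universal constants $C,c>0$ with the following property. Let $R,\epsilon_{\rm ntk}>0$ be chosen independently of $\theta_0$, and suppose*

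$$C(mL)^{-3/2}\max\Big\{(\log m)^{-3/2},\ \log^{3/2}\frac{4|\mathcal U|L^2}{\delta_{\rm lazy}}\Big\}\le\frac R{\sqrt m}\le c\min\big\{L^{-6}(\log m)^{-3/2},\ L^{-9/2}(\log m)^{-3}\big\},$$

$$m\ge CL^6|\mathcal U|^4\epsilon_{\rm ntk}^{-4}\log(4|\mathcal U|L/\delta_{\rm lazy}).$$

*Then (1) holds with probability at least $1-\delta_{\rm lazy}$, where, with $\ell=\sqrt{\log(m|\mathcal U|/\delta_{\rm lazy})}$,*

$$G=C\sqrt L,\qquad e_g=CGL^3\ell R^{1/3}m^{-1/6},\qquad e_f=CL^3\ell R^{4/3}m^{-1/6}.$$

This is the union of the four cited lemmas at radius $R/\sqrt m$, each with failure probability $\delta_{\rm lazy}/4$, in the normalization used by [TNU]. They rest on Allen-Zhu et al. (2019), Arora et al. (2019) and Cao & Gu (2019).

**Theorem B.2 (Self-normalized bound; Abbasi-Yadkori et al., 2011, Theorem 1).** *Let $(\mathcal F_t)$ be a filtration. Let $x_t\in\mathbb R^p$ be $\mathcal F_{t-1}$-measurable, and let $\varepsilon_t$ be $\mathcal F_t$-measurable and $\sigma$-sub-Gaussian given $\mathcal F_{t-1}$. For $\lambda>0$ put $M_n=\lambda I+\sum_{t\le n}x_tx_t^\top$. With probability at least $1-\delta$, every $n$ satisfies*

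$$\Big\|\sum_{t\le n}\varepsilon_tx_t\Big\|^2_{M_n^{-1}}\le\sigma^2\big[\log\det(M_n/\lambda)+2\log(1/\delta)\big].$$

## C Sufficient Width

We check the last sentence of Theorem 4.5 for the choices in Appendix H.3 of [TNU]. Fix $J_{\rm src}$ and parameters satisfying (2), which does not involve $m$. Use the default $\epsilon_K,\epsilon_k,\epsilon_d$. Let a superscript $(0)$ denote the value of a constant at $e_g=e_f=\epsilon_{\rm ntk}=0$. Choose $R$ and $\epsilon_{\rm ntk}$ so that

$$\Delta_R:=R-2B_0/\sqrt{\lambda_{\rm src}}-7B^{(0)}>0,\qquad \epsilon_{\rm ntk}=C_0L^{3/2}|\mathcal U|\log^{1/4}(4|\mathcal U|L/\delta_{\rm lazy})\,m^{-1/8},$$

where $C_0$ is a universal constant with $C_0^4\ge C$. Below, $\Pi$ denotes a polynomial, possibly different at each use, in

$$N,\ M,\ Q,\ T,\ L,\ \kappa,\ \lambda_{\rm src}^{-1},\ \lambda_{\rm on}^{-1},\ \lambda_0^{-1},\ B_0,\ S_*^{(0)},\ (B_y^{(0)})^{\pm1},\ \Delta_R^{\pm1},\ C_{\rm on}^{-1},\ \log(1/\delta_{\rm lazy}).$$

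Since $\Delta_R\le R\le\Pi$, the hypotheses of Theorem B.1 hold for $m\ge\Pi$. Moreover $e_g$, $e_f$ and $\epsilon_{\rm ntk}$ are at most $\Pi m^{-1/8}$. For $m\ge\Pi$ this gives $\bar a\le1/2$, and so $(1-\bar a)^{-1/2}\le1+\bar a$. Using $\|k(z)\|\le\sqrt N\kappa^2$ in Definition 4.4, we see that each of

$$\omega_{\rm src},\qquad \delta_{\rm ker},\qquad S_*-S_*^{(0)},\qquad B-B^{(0)},\qquad D_T,\qquad e_{\rm on}$$

lies in $[0,\Pi m^{-1/8}]$. Every right-hand side below is at least $1/\Pi$, so for $m\ge\Pi$,

$$\omega_{\rm src}+2(B-B^{(0)})\le\Delta_R,\qquad \delta_{\rm ker}\le\lambda_{\rm on}/T^2,\qquad e_{\rm on}\le C_{\rm on}/\sqrt T,$$

$$D_T\le\min\Big\{B_y^{(0)}\sqrt{T\lambda_{\rm on}},\ \tfrac12\big(\lambda_{\rm on}^{-1}+TG^2\lambda_{\rm on}^{-2}\big)^{-1/2}\Big\}.$$

These inequalities give (3), the first and third conditions of (5), and $\sqrt{\lambda_{\rm on}+TG^2}\,D_T/\lambda_{\rm on}\le1/2$. Since $E_T=5Bq_{\rm on}^{J_{\rm on}}+D_T/\lambda_{\rm on}$, the second condition of (5) holds once

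$$J_{\rm on}\ge\frac{\log\big(10B\sqrt{\lambda_{\rm on}+TG^2}\big)}{\log(1/q_{\rm on})}.$$

This is the first of the two lower bounds on $J_{\rm on}$ in (161) of [TNU]. ∎
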